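# A Critical Guidance Scale in Diffusion Models: Contact Angles and Collapse onto the Boundary of the Data Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong guidance makes diffusion models produce saturated samples. It is unclear how much of this effect belongs to the guided dynamics rather than to their discretization. We study classifier-free guidance with exact scores in continuous time, when the data lie on a curved manifold with boundary and the condition selects a submanifold of lower dimension. We prove that the probability flow ODE has a phase transition at an explicit guidance scale. Below this scale, the generated law is absolutely continuous with respect to the conditional law. Above it, a positive fraction of the samples lands exactly on the boundary, a set of conditional probability zero. For densities bounded above and below, the critical scale depends only on the angles at which the target manifold meets the boundary. It is finite unless all these angles are right angles, and it tends to about 4.71 at grazing contact. For a truncated Gaussian, all but an exponentially small fraction of the mass collapses to one point at large scales. In contrast, a sampler with any fixed positive amount of stochasticity has an absolutely continuous output at every scale.

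## 1 Introduction

Conditional diffusion models (Ho et al., 2020; Song et al., 2021b) are usually sampled with a guidance term, multiplied by a scale $\eta>1$ (Dhariwal & Nichol, 2021; Ho & Salimans, 2022). Moderate scales improve the samples. Large scales drive pixel values to the ends of their range (Saharia et al., 2022; Sadat et al., 2025). A theory of the guidance scale should say whether these two regimes differ in kind, and what separates them.

Zhan, Li & Sugiyama approached this problem through the geometry of the data. Because the probabilistic guidance term is hard to analyze, they substituted a linear force normal to a target subspace. They showed that this force recovers the subspace as $\eta\to\infty$, and they attributed the damage done by large scales to discretization. Two questions remained: how the original guidance term depends on the geometry, and what happens on nonlinear manifolds.

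We address both questions for a condition $Y=f(X)$ with $f$ smooth, such as a measurement or a continuous attribute. The target manifold $\mathcal M_y=f^{-1}(y)$ then has lower dimension than the data manifold $\mathcal M$. In the interior of $\mathcal M_y$, we confirm that probabilistic guidance is a normal force to leading order. Near the boundary it also has a tangential part, and this part traps trajectories once $\eta$ is large enough.

Our results are as follows.

1. We find the sharp guidance scale at which the output of the probability flow ODE acquires a singular part. It is given by a scalar formula in the contact angle (Theorem 4). The manifolds may be curved and of any dimension, and no log-concavity is needed.

2. We prove that the transition is special to deterministic sampling. With noise, the output is absolutely continuous at every scale (Theorem 4).

3. We show that the singular part can carry almost all the mass. For a Gaussian on a half-plane, the output has an atom of mass at least $1-e^{-c\eta}$ (Theorem 10).

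4. We show that classes of positive probability inherit the transition as they become rare (Corollary 11).

Sections 2 and 3 cover earlier work and the setting. Section 4 describes the guidance term near the target manifold and defines the critical scale. Section 5 establishes the transition, Section 6 gives the two extensions, and Section 7 discusses limitations.

## 2 Related Works

**Guided distributions:** Wu et al. (2024) analyzed confidence and diversity for Gaussian mixtures. Bradley & Nakkiran (2024) showed that guided DDIM and DDPM generate different laws. Skreta et al. (2025) and Jiang & Ma (2026) derived Feynman–Kac and path-integral formulas at positive noise levels, and our Proposition 1 uses the identity behind them. Pfrommer et al. (2026) solved a mixture model in which the guided law has a density and mode collapse remains bounded.

**Geometric structure:** Chung et al. (2022) and Chen et al. (2023) described noisy data and scores for linear manifolds, and Zhan, Li & Sugiyama built their guidance on that description. Azangulov et al. (2025) and Cao et al. (2026) proved that guided samples reach the support of a class. We need a version of that fact for conditions of probability zero, but our subject is how the mass is distributed within the support.

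**Saturation:** The closest work is Chidambaram et al. (2024). For two classes on the line, they showed that samples move toward the edge of the support as $\eta$ grows. For a class of positive probability, however, the output stays absolutely continuous at every finite scale (Remark 1), so the transition studied here does not occur. Zhang (2026) analyzed Gaussians on nested subspaces, found the contraction rate $\sigma^\eta$ that reappears in our Equation (4), and traced saturation in that model to the solver. Those Gaussians have no boundary. To our knowledge, a finite, sharp scale for the loss of absolute continuity has not been identified before.

## 3 Background

### 3.1 Diffusion Model

Let $\mathbb P_X$ be the data law on $\mathbb R^D$ and $\mathbb P_y$ the conditional law given $Y=y$. We index the noise level by $\sigma=e^{-\tau}$, so that generation ends at $\tau=\infty$. Let $p_\tau$ and $p^y_\tau$ be the densities of these two laws convolved with $\mathcal N(0,\sigma^2I_D)$. The denoisers

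$$m_\tau(x)=x+\sigma^2\nabla\log p_\tau(x),\qquad m^y_\tau(x)=x+\sigma^2\nabla\log p^y_\tau(x)$$

are posterior means. Their Jacobians are the posterior covariances divided by $\sigma^2$. The probabilistic guidance term is $\nabla\log(p^y_\tau/p_\tau)=(m^y_\tau-m_\tau)/\sigma^2$.

### 3.2 Guided Samplers

For a guidance scale $\eta>1$ and a stochasticity parameter $\lambda\ge0$, consider

$$\mathrm dX_\tau=(1+\lambda)\,v_\tau(X_\tau)\,\mathrm d\tau+\sqrt{2\lambda}\,\sigma\,\mathrm dW_\tau,\qquad v_\tau(x):=\eta\, m^y_\tau(x)-(\eta-1)\,m_\tau(x)-x. \tag{1}$$

The case $\lambda=0$ is the guided probability flow ODE, or continuous-time DDIM (Song et al., 2021a). Up to a change of time and the rescaling $X_\tau/\sqrt{1+\sigma^2}$, it is Equation (6) of Zhan, Li & Sugiyama. The case $\lambda=1$ is continuous-time DDPM.

The process starts at a finite time $\tau_0$ from any law with a positive continuous density, independently of $W$. For compactly supported data, the drift is globally Lipschitz on bounded time intervals, so (1) is well posed.

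### 3.3 Data Manifold and Target Manifold

**Assumption I.** *$\mathcal M\subset\mathbb R^D$ is a compact smooth submanifold with possibly empty boundary, and $\mathrm d\mathbb P_X=\psi^{\beta-1}\varphi\,\mathrm{d\,vol}_{\mathcal M}$. Here $\beta>0$, the function $\varphi$ is smooth and positive, and $\psi\ge0$ is smooth and vanishes exactly on $\partial\mathcal M$, with $\nabla\psi\ne0$ there.*

The basic case $\beta=1$ is a smooth positive density. Other values of $\beta$ let the density vanish or blow up at the boundary.

**Assumption II.** *$Y=f(X)$ for a smooth $f\colon\mathcal M\to\mathbb R^\ell$ with $1\le\ell<\dim\mathcal M$. The point $y\in f(\mathcal M)$ is a regular value of both $f$ and $f|_{\partial\mathcal M}$.*

By Sard's theorem, regularity fails only for a Lebesgue-null set of values. The target manifold $\mathcal M_y=f^{-1}(y)$ has dimension $d=\dim\mathcal M-\ell$ and boundary $\partial\mathcal M_y=\mathcal M_y\cap\partial\mathcal M$.

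By the coarea formula, $\mathbb P_y$ has density proportional to $\psi^{\beta-1}\varphi/Jf$ on $\mathcal M_y$, where $Jf$ is the normal Jacobian. It is the weak limit of $\mathbb P_X(\cdot\mid\|f-y\|\le\varepsilon)$ as $\varepsilon\to0$. Thus $(\mathcal M_y,\mathbb P_y)$ also satisfies Assumption I, with the same $\beta$. In particular, $\mathbb P_y(\partial\mathcal M_y)=0$.

For $z\in\partial\mathcal M_y$, let $n(z)\in T_z\mathcal M$ be the inward unit normal to $\partial\mathcal M$. Let $e(z)\in T_z\mathcal M_y$ be the inward unit normal to $\partial\mathcal M_y$. The **contact angle** $\theta(z)\in(0,\pi/2]$ is defined by

$$s(z):=\sin\theta(z)=\langle e(z),n(z)\rangle .$$

## 4 Geometry of Probabilistic Guidance

### 4.1 Convergence to the Target Manifold

We first show that the output of (1) is well defined. The proof is in Appendix B.1.

**Proposition 1.** *Under Assumption I, run (1) with any probability measure $\nu$ on $\mathcal M$ in place of $\mathbb P_y$. Almost surely, $X_\tau$ converges to a point $X_\infty\in\operatorname{supp}\nu$, and*

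$$\|X_\tau-X_\infty\|\le\sigma\tau\quad\text{for all large }\tau. \tag{2}$$

*The law of $X_\infty$ depends continuously on $\nu$ in the weak topology.*

For $\nu=\mathbb P_y$, we denote the law of $X_\infty$ by $\mathbb Q_{\eta,\lambda}$.

*Remark* 1. If $\nu$ is a class of positive probability, the same proof shows that the output is absolutely continuous with respect to $\nu$, for every $\eta$.

### 4.2 Denoisers near a Manifold

The boundary behavior is governed by one family of laws on the half-line. For $a\in\mathbb R$, let $g(a)$ be the mean of the density proportional to

$$x^{\beta-1}e^{-(x-a)^2/2},\qquad x>0.$$

Its variance is $g'(a)>0$, and $g$ maps $\mathbb R$ onto $(0,\infty)$. Put

$$r(a):=g(a)-a,\qquad V(t):=g'(g^{-1}(t)).$$

For $\beta=1$, $V(t)$ is the variance of the truncated unit Gaussian whose mean is $t$. Integrating the derivative of $x^\beta e^{-(x-a)^2/2}$ shows that the second moment equals $\beta+ag(a)$. Equivalently,

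$$g^{-1}(t)=t-\frac{\beta-V(t)}{t}. \tag{3}$$

The next lemma is a Laplace expansion, proved in Appendix B.2.

**Lemma 2.** *Let $\mathcal S$ be $\mathcal M$ or $\mathcal M_y$, with denoiser $m^{\mathcal S}_\tau$, and let $\Pi^{\mathcal S}_z$ be the orthogonal projection onto $T_z\mathcal S$. The following hold as $\tau\to\infty$, uniformly in $\|u\|\le\tau^4$.*

*(a) Uniformly for $z$ in a compact subset of $\mathcal S\setminus\partial\mathcal S$,*

$$m^{\mathcal S}_\tau(z+\sigma u)=z+\sigma\big[\Pi^{\mathcal S}_zu+O(\sqrt\sigma)\big],\qquad \nabla m^{\mathcal S}_\tau(z+\sigma u)=\Pi^{\mathcal S}_z+O(\sqrt\sigma).$$

*(b) Uniformly for $z\in\partial\mathcal S$, with inward unit normal $\omega\in T_z\mathcal S$,*

$$m^{\mathcal S}_\tau(z+\sigma u)=z+\sigma\big[\Pi^{\mathcal S}_zu+r(\langle\omega,u\rangle)\,\omega+O(\sqrt\sigma)\big].$$

Write $\Pi_z$ and $\Pi^y_z$ for the projections associated with $\mathcal M$ and $\mathcal M_y$. Near an interior point $z\in\mathcal M_y$, part (a) gives

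$$m^y_\tau(x)-m_\tau(x)=-(\Pi_z-\Pi^y_z)(x-z)+O(\sigma^{3/2}).$$

So the guidance term is normal to $\mathcal M_y$ to leading order, as in the geometric model of Zhan, Li & Sugiyama. With $A_z:=(I_D-\Pi_z)+\eta(\Pi_z-\Pi_z^y)$, the full drift satisfies

$$v_\tau(x)=-A_z(x-z)+O(\sigma^{3/2}),\qquad \nabla v_\tau(x)=-A_z+O(\sqrt\sigma). \tag{4}$$

At the boundary, the two terms $r(\cdot)\,\omega$ from part (b) point in the directions $e$ and $n$. Their mismatch causes the transition.

### 4.3 The Critical Scale

Throughout, $\kappa:=\eta/(\eta-1)$.

**Definition 1** (Critical Scale). For $\theta\in(0,\pi/2]$, let

$$\eta_c(\theta):=\inf\Big\{\eta>1:\ V(t)-\frac{V(\kappa t\sin\theta)}{\kappa}>\frac{t^2}{\eta-1}+\frac\beta\eta\ \text{ for some }t>0\Big\},$$

with $\inf\emptyset=\infty$. Let $\eta_0$ be the same infimum with the term $V(\kappa t\sin\theta)/\kappa$ removed.

To work with this definition, put $s=\sin\theta$ and

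$$w_t:=\kappa(1-s^2)t,\qquad b_t:=g^{-1}(\kappa st),\qquad a_t:=w_t+sb_t,\qquad \Delta(t):=a_t-g^{-1}(t). \tag{5}$$

By (3),

$$a_t=\kappa t-\frac{\beta-V(\kappa st)}{\kappa t},\qquad t\Delta(t)=\frac{t^2}{\eta-1}+\frac\beta\eta+\frac{V(\kappa st)}\kappa-V(t). \tag{6}$$

The inequality in Definition 1 therefore says that $\Delta(t)<0$. Elementary properties of $g$ and $V$ used below are collected in Appendix A.

**Lemma 3.** *The critical scale has the following properties.*

*(a) If $\eta>\eta_c(\theta)$, there are $0<t_0<t_1$ with $g(a_{t_0})>t_0$ and $g(a_{t_1})<t_1$.*

*(b) If $1<\eta<\eta_c(\theta)$, there is $\varepsilon>0$ with $g(a_t)\ge(1+\varepsilon)t$ for all $t>0$.*

*(c) $\eta_c(\theta)<\infty$ if and only if $\theta<\pi/2$.*

*(d) $\eta_c(\theta)\ge\eta_0$, and $\eta_c(\theta)\to\eta_0$ as $\theta\to0$. Moreover, $1<\eta_0\le(1-g(0)/\sqrt\beta)^{-1}$.*

*Proof.* By (5), $\Delta(t)$ is strictly increasing in $\kappa$, hence strictly decreasing in $\eta$. It has the same sign as $g(a_t)-t$.

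(a) Monotonicity gives a $t_1$ with $\Delta(t_1)<0$. By (6), $t\Delta(t)\to\beta/\eta>0$ as $t\to0$, which gives $t_0$.

(b) Comparison with a scale in $(\eta,\eta_c(\theta))$ shows that $\Delta>0$ everywhere. By (6), $g(a_t)/t\to\kappa>1$ both as $t\to0$ and as $t\to\infty$. Continuity gives $\varepsilon$.

(c) If $s=1$, then $\Delta(t)=g^{-1}(\kappa t)-g^{-1}(t)>0$. If $s<1$, then $V(st)<V(t)$ for some $t$, since otherwise $V(s^j)\ge V(1)$ for all $j$, contradicting $V(0+)=0$. For this $t$, (6) gives $\Delta(t)<0$ once $\eta$ is large.

(d) The first two claims follow from $V>0$ and $V(0+)=0$. The bound $V(t)\le Ct^2$ gives $\eta_0>1$. At $t=g(0)$ we have $V(t)=\beta-t^2$, and the inequality defining $\eta_0$ becomes $1-1/\eta>g(0)/\sqrt\beta$. $\square$

*Remark* 2. For $\beta=1$, part (d) gives $\eta_0\le(1-\sqrt{2/\pi})^{-1}<4.95$. Numerical evaluation of Definition 1 gives $\eta_0\approx4.71$, $\eta_c(30^\circ)\approx7.6$ and $\eta_c(45^\circ)\approx13$. No proof uses these values. As $\beta\to0$ we have $g(0)=O(\beta)$, so $\eta_0\to1$. Hence every scale $\eta>1$ is supercritical for some data.

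## 5 Main Results: A Phase Transition in the Guidance Scale

Define the critical scale of the condition $y$ by

$$\eta_*:=\inf_{z\in\partial\mathcal M_y}\eta_c(\theta(z)).$$

By Lemma 3, $\eta_*$ is finite exactly when $\mathcal M_y$ meets $\partial\mathcal M$ somewhere at an angle other than $\pi/2$.

**Theorem 4.** *Under Assumptions I and II, let $\eta>1$.*

*(a) If $\eta<\eta_*$, then $\mathbb Q_{\eta,0}\ll\mathbb P_y$.*

*(b) If $\eta>\eta_*$, then $\mathbb Q_{\eta,0}(\partial\mathcal M_y)>0$, although $\mathbb P_y(\partial\mathcal M_y)=0$.*

*(c) The singular part of $\mathbb Q_{\eta,0}$ is its restriction to $\partial\mathcal M_y$. It gives no mass to $\{z:\eta<\eta_c(\theta(z))\}$. It gives positive mass to every neighborhood of every $z$ with $\eta>\eta_c(\theta(z))$.*

*(d) If $\lambda>0$, then $\mathbb Q_{\eta,\lambda}\ll\mathbb P_y$ for every $\eta$.*

*Proof.* By Proposition 1, almost every trajectory converges to $\mathcal M_y$ at the rate (2). Proposition 5 below shows that the interior part of the output is absolutely continuous. Propositions 7 and 8 then give (c), which implies (a) and (b). Proposition 9 gives (d). $\square$

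*Remark* 3. The threshold involves only $\beta$ and the contact angles. Dimension, curvature, the factor $\varphi$ and the initialization do not enter. In particular, changing the guidance schedule on a bounded interval of $\tau$ does not move it.

### 5.1 The Interior

**Proposition 5.** *For all $\eta>1$ and $\lambda\ge0$, the restriction of $\mathbb Q_{\eta,\lambda}$ to $\mathcal M_y\setminus\partial\mathcal M_y$ is absolutely continuous with respect to $\mathbb P_y$.*

*Proof sketch.* By (4), the linearized flow contracts normal directions and is neutral along $\mathcal M_y$, up to an error that is integrable in $\tau$. For a fixed noise path, the map from the initial point to $X_\infty$ is therefore locally a submersion. Appendix C.1 gives the full proof. $\square$

### 5.2 The Boundary under Deterministic Sampling

When $X_\tau$ is near $\partial\mathcal M_y$, let $z$ be its nearest point in $\partial\mathcal M_y$. With $e$, $n$ and $s$ evaluated at $z$, set

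$$u:=\frac{X_\tau-z}\sigma,\qquad a:=\langle e,u\rangle,\qquad b:=\langle n,u\rangle,\qquad w:=\langle e-sn,u\rangle=a-sb.$$

**Lemma 6.** *Put $F:=\eta g(a)e-(\eta-1)(\Pi_zu+r(b)n)$. For large $\tau$, and while $\|u\|\le2\tau$,*

$$v_\tau(X_\tau)=\sigma\big[F-u+O(\sqrt\sigma)\big].$$

*Moreover, for each $\omega\in\{e,n,e-sn\}$,*

$$\mathrm d\langle\omega,u\rangle=\big[(1+\lambda)\langle\omega,F\rangle-\lambda\langle\omega,u\rangle+O(\sqrt\sigma)\big]\mathrm d\tau+\sqrt{2\lambda}\,\big\langle\omega+O(\sqrt\sigma),\mathrm dW_\tau\big\rangle. \tag{7}$$

*Proof.* Since $u\perp T_z\partial\mathcal M_y$, we have $\Pi^y_zu=ae$. The formula for $v_\tau$ now follows from Lemma 2(b), applied to both manifolds.

Each $\omega$ is a smooth field normal to the closed submanifold $\partial\mathcal M_y$. Hence $x\mapsto\langle\omega(z(x)),x-z(x)\rangle$ is smooth near $\partial\mathcal M_y$, with gradient $\omega+O(\|x-z\|)$ and bounded Hessian. Itô's formula for $e^\tau$ times this function gives (7). $\square$

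For $\lambda=0$, Equation (7) is a planar system:

$$\begin{aligned}
w'&=(\eta-1)\big[\kappa(1-s^2)\,g(w+sb)-w\big]+O(\sqrt\sigma),\\
b'&=(\eta-1)\big[\kappa s\,g(w+sb)-g(b)\big]+O(\sqrt\sigma).
\end{aligned} \tag{8}$$

Its leading part is cooperative, meaning that each component is nondecreasing in the other variable. This allows the comparison arguments of monotone dynamics (Smith, 1995). At the point $(w_t,b_t)$ from (5), the leading part equals

$$\eta\,\big(g(a_t)-t\big)\,(1-s^2,\ s). \tag{9}$$

**Proposition 7.** *Let $\lambda=0$, and let $z_0\in\partial\mathcal M_y$ satisfy $\eta>\eta_c(\theta(z_0))$. Then every neighborhood of $z_0$ in $\partial\mathcal M_y$ has positive $\mathbb Q_{\eta,0}$-measure.*

*Proof.* By Lemma 3(c), $s(z_0)<1$. Take $t_0<t_1$ from Lemma 3(a) for $s=s(z_0)$, and put

$$\mathcal R:=[w_{t_0},w_{t_1}]\times[b_{t_0},b_{t_1}].$$

By (9), both components of the leading field are positive at the lower left corner and negative at the upper right corner. By cooperativity, the field points strictly inward on all four closed sides. By compactness, this remains true for the full system (8) when $\|z-z_0\|\le2\varepsilon$ and $\tau\ge\tau_1$, for small $\varepsilon$ and large $\tau_1$.

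Let $\mathcal U$ be the set of states at time $\tau_1$ with $\|z-z_0\|<\varepsilon$, $(w,b)\in\operatorname{int}\mathcal R$ and $\|u\|<\tau_1$. This set is open. It is nonempty for large $\tau_1$, because $e-sn$ and $n$ are nonzero and orthogonal.

Follow a trajectory from $\mathcal U$ for as long as

$$\|z-z_0\|\le2\varepsilon,\qquad (w,b)\in\mathcal R,\qquad \|u\|\le\tau.$$

We check that none of these conditions can fail first.

(i) The trajectory cannot leave $\mathcal R$, because the field points inward.

(ii) The gradient of $\frac12\|x-z(x)\|^2$ is $x-z(x)$. So Lemma 6 gives

$$\tfrac12(\|u\|^2)'=\eta\,ag(a)-(\eta-1)\big(\|\Pi_zu\|^2+b\,r(b)\big)+O(\tau\sqrt\sigma)\le C,$$

since $a$ and $b$ are bounded. For $\tau_1>C$, the norm $\|u\|$ cannot reach $\tau$.

(iii) The speed of $X_\tau$ is $O(\sigma\tau)$. Hence $z$ moves by $O(\tau_1e^{-\tau_1})$ in total, which is less than $\varepsilon$ for large $\tau_1$.

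Every trajectory from $\mathcal U$ therefore converges to a point of $\partial\mathcal M_y$ within $2\varepsilon$ of $z_0$. The flow up to time $\tau_1$ is a diffeomorphism, so $\mathbb P(X_{\tau_1}\in\mathcal U)>0$. $\square$

*Remark* 4. This proof uses the smoothness of the data only near $z_0$. It thus applies to uniform data on the cube $[0,1]^D$ with a linear measurement, wherever $\mathcal M_y$ crosses the interior of a facet $\{x_i=0\}$ or $\{x_i=1\}$ transversally. There $\sin^2\theta=(\Pi^y)_{ii}$, and these diagonal entries average to $d/D$. Above $\eta_c(\theta)$, coordinate $i$ is exactly saturated with positive probability.

**Proposition 8.** *Let $\lambda=0$, and let $z_*\in\partial\mathcal M_y$ satisfy $1<\eta<\eta_c(\theta(z_*))$. Then no trajectory satisfies (2) with $X_\infty=z_*$.*

*Proof.* Suppose one does. For large $\tau$ we have $\|u\|\le\tau$ and $\|z-z_*\|\le2\sigma\tau$. Since $g$ is Lipschitz, (8) holds with the constant value $s=s(z_*)$. Also $g(w+sb)\ge c/\tau$ and $g(b)\ge c/\tau$.

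First let $s<1$. The first equation gives $w'\ge c/\tau-(\eta-1)w$, so $w\ge c'/\tau$ eventually. The locally Lipschitz function

$$t(\tau):=\min\Big\{\frac{w}{\kappa(1-s^2)},\ \frac{g(b)}{\kappa s}\Big\}$$

then satisfies $c/\tau\le t\le C\tau$. In particular, $\sqrt\sigma=o(t)$.

By construction, $w\ge w_t$ and $b\ge b_t$. Lemma 3(b) gives

$$g(w+sb)\ge g(a_t)\ge(1+\varepsilon)t.$$

When the first entry attains the minimum, its derivative is at least $(\eta-1)\varepsilon t-O(\sqrt\sigma)$. When the second does, its derivative is at least $V(\kappa st)\,[(\eta-1)\varepsilon t-O(\sqrt\sigma)]$. Since $V(\kappa st)\ge c\min\{t^2,1\}$, we obtain

$$t'\ge c\min\{t^3,t\}\quad\text{for almost every large }\tau.$$

Thus $t$ increases, exceeds $1$ in finite time, and then grows exponentially. This contradicts $t\le C\tau$.

If $s=1$, the field $e-sn$ vanishes at $z_*$. Then $w=O(\sigma\tau^2)$ can be absorbed into the error, and the same argument applies with $t=g(b)/\kappa$. $\square$

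### 5.3 The Boundary under Stochastic Sampling

**Proposition 9.** *If $\lambda>0$, then $\mathbb Q_{\eta,\lambda}(\partial\mathcal M_y)=0$ for every $\eta>1$.*

*Proof sketch.* In the coordinates $u$, the noise has constant strength and acts for an infinite time. We find a function $Z$ of $(a,b)$ with nondegenerate noise and drift at least $c|Z|-C$. Such a process cannot remain of size $O(\tau)$, which (2) would require of a trajectory ending on the boundary. Appendix C.2 gives the full proof. $\square$

## 6 Extensions

### 6.1 Size of the Singular Part

Theorem 4 does not say how much mass collapses. The following example shows that nearly all of it can, even for strongly log-concave data and a typical measurement.

**Theorem 10.** *Let $X$ be a standard Gaussian on $\mathbb R^2$ conditioned on $x_2\ge0$. Fix $\theta\in(0,\pi/2)$, let $Y=-X_1\sin\theta+X_2\cos\theta$, and take $y=\mathbb E[Y]$. Let $z_0$ be the endpoint of the ray $\mathcal M_y$. Run (1) with $\lambda=0$ from $\mathcal N(0,(1+\sigma_0^2)I_2)$, at an initial noise level $\sigma_0\ge\sqrt\eta$. There is $c=c(\theta)>0$ such that, for all sufficiently large $\eta$,*

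$$\mathbb P(X_\tau\to z_0)\ge1-e^{-c\eta}.$$

*Proof sketch.* Here the dynamics are exactly cooperative at every noise level. A single upper barrier confines all trajectories whose normalized initial noise is at most $c\sqrt\eta$. See Appendix D. $\square$

*Remark* 5. For $N$ independent copies, with $D=2N$ and $d=N$, the guided ODE factorizes. Under the conditional law, none of the $N$ free coordinates sits at its endpoint. Under guidance, the expected number that do not is at most $Ne^{-c\eta}$.

### 6.2 Rare Classes

Let $\mathbb Q^\varepsilon_{\eta,\lambda}$ be the output when the condition is the class $\{\|f(X)-y\|\le\varepsilon\}$, which has positive probability. Let $\mathcal L_\delta:=\{x:\operatorname{dist}(x,\partial\mathcal M)<\delta\}$ be the boundary layer of width $\delta$.

**Corollary 11.** *Under Assumptions I and II,*

$$\lim_{\delta\to0}\liminf_{\varepsilon\to0}\mathbb Q^\varepsilon_{\eta,\lambda}(\mathcal L_\delta)=\lim_{\delta\to0}\limsup_{\varepsilon\to0}\mathbb Q^\varepsilon_{\eta,\lambda}(\mathcal L_\delta)=\mathbb Q_{\eta,\lambda}(\partial\mathcal M_y).$$

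*This limit is positive if $\lambda=0$ and $\eta>\eta_*$. It is zero if $\lambda>0$ or $\eta<\eta_*$.*

*Proof.* Proposition 1 gives $\mathbb Q^\varepsilon_{\eta,\lambda}\to\mathbb Q_{\eta,\lambda}$ weakly. By the portmanteau theorem, both inner limits lie between $\mathbb Q_{\eta,\lambda}(\mathcal L_\delta)$ and $\mathbb Q_{\eta,\lambda}(\overline{\mathcal L_\delta})$. Let $\delta\to0$ and apply Theorem 4. $\square$

## 7 Conclusion

For smooth conditions on a manifold with boundary, the guidance scale has a critical value set by the contact angle. Below it, deterministic guidance only reweights the conditional law. Above it, guidance moves positive mass to a set of lower dimension. This happens with exact scores and in continuous time, so it is a property of the guided ODE itself. Any fixed positive stochasticity removes the singular part.

**Limitations:** We do not decide the case $\eta=\eta_c(\theta)$, and we bound the collapsed mass only in the example of Section 6.1. The sharp threshold is proved for smooth boundaries. For polytopes we obtain a sufficient condition, and corners may collapse at smaller scales. Absolute continuity of the stochastic output does not rule out strong concentration near the boundary. Finally, the critical values lie in the range used in practice, but we have not tested how much of the saturation in trained models is due to this mechanism.

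## References

- I. Azangulov et al. Adaptive diffusion guidance via stochastic optimal control. Preprint, 2025.
- A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. Preprint, 2024.
- R. Cao, Y. Wu, and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.
- M. Chen, K. Huang, T. Zhao, and M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. ICML, 2023.
- M. Chidambaram, K. Gatmiry, S. Chen, H. Lee, and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.
- H. Chung, B. Sim, D. Ryu, and J. C. Ye. Improving diffusion models for inverse problems using manifold constraints. NeurIPS, 2022.
- P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.
- J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. NeurIPS, 2020.
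- J. Ho and T. Salimans. Classifier-free diffusion guidance. Preprint, 2022.
- E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.
- D. Pfrommer, C. Yuan, F. Permenter, and A. Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719, 2026.
- S. Sadat, O. Hilliges, and R. M. Weber. Eliminating oversaturation and artifacts of high guidance scales in diffusion models. ICLR, 2025.
- C. Saharia et al. Photorealistic text-to-image diffusion models with deep language understanding. NeurIPS, 2022.
- M. R. Sampford. Some inequalities on Mill's ratio and related functions. Annals of Mathematical Statistics, 24, 1953.
- M. Skreta et al. Feynman–Kac correctors in diffusion: Annealing, guidance, and product of experts. ICML, 2025.
- H. L. Smith. *Monotone Dynamical Systems*. American Mathematical Society, 1995.
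- J. Song, C. Meng, and S. Ermon. Denoising diffusion implicit models. ICLR, 2021a.
- Y. Song et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021b.
- Y. Wu, M. Chen, Z. Li, M. Wang, and Y. Wei. Theoretical insights for diffusion guidance: A case study for Gaussian mixture models. arXiv:2403.01639, 2024.
- Z. Zhan, L. Li, and M. Sugiyama. Understanding guidance scale in diffusion models from a geometric perspective. OpenReview, forum nfHimL6g8G.
- S. Zhang. Guidance breaks the fitted operator: A terminal-fitted repair for classifier-free guidance. arXiv:2607.07665, 2026.

## A Notation and Elementary Facts

Constants $c,C>0$ may change from line to line. Unless stated otherwise, they may depend on the data, $\eta$ and $\lambda$, but not on $\tau$. Along trajectories, a prime denotes $\mathrm d/\mathrm d\tau$. We write $a_\pm=\max\{\pm a,0\}$.

Let $x$ have the density from Section 4.2. A change of variables and dominated convergence give two limits, each with convergence of all moments.

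- As $a\to-\infty$, $|a|x$ tends to the Gamma law with shape $\beta$. Hence $g(a)\sim\beta/|a|$ and $g'(a)\sim\beta/a^2$.
- As $a\to+\infty$, $x-a$ tends to $\mathcal N(0,1)$. Hence $r(a)\to0$ and $g'(a)\to1$.

It follows that $g$ is Lipschitz and that

$$r(a)=a_-+O(1),\qquad g(a)\ge\frac{c}{1+|a|},\qquad c\min\{t^2,1\}\le V(t)\le C\min\{t^2,1\}.$$

## B Omitted Proofs in Section 4

### B.1 Proof of Proposition 1

In this proof, $p^y_\tau$ and $m^y_\tau$ refer to $\nu$, and all constants are uniform in $\nu$.

(i) *A density bound.* Let $h_\tau=p^y_\tau/p_\tau$ and $\pi_\tau=p^y_\tau h_\tau^{\eta-1}$, so that $v_\tau=\sigma^2\nabla\log\pi_\tau$. Both $p_\tau$ and $p^y_\tau$ solve $\partial_\tau p=-\sigma^2\Delta p$. Differentiation gives the identity of Skreta et al. (2025) and Jiang & Ma (2026):

$$\partial_\tau\pi_\tau+\operatorname{div}(v_\tau\pi_\tau)=\eta(\eta-1)\sigma^2\|\nabla\log h_\tau\|^2\pi_\tau\ge0.$$

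Also $\operatorname{div}(v_\tau\pi_\tau)=\sigma^2\Delta\pi_\tau$. Thus $\pi_\tau$ is a positive supersolution of the Fokker–Planck equation of (1), for every $\lambda$.

Let $E_R=\{\|X_{\tau_0}\|\le R\}$, and let $q_\tau$ be the subprobability density of $X_\tau$ on this event. We have $q_{\tau_0}\le K\pi_{\tau_0}$ for some $K=K(R)$. It follows that

$$q_\tau\le K\,p^y_\tau\,h_\tau^{\eta-1}\qquad\text{for all }\tau\ge\tau_0. \tag{10}$$

For $\lambda=0$, this follows along characteristics. For $\lambda>0$, apply the parabolic maximum principle to the process killed outside a ball, and let the radius tend to infinity.

(ii) *Bounds under $p^y_\tau$.* Let $\tau\ge4$ and $\delta=\operatorname{dist}(x,\mathcal M)$. By Assumption I, there is $A$ such that every ball of radius $\varepsilon\le1$ centered on $\mathcal M$ has $\mathbb P_X$-mass at least $c\varepsilon^A$. Use the ball of radius $\sigma^2/(1+\delta)$ about a nearest point to $x$. This gives

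$$I(x):=\int e^{-\|x-z\|^2/2\sigma^2}\,\mathrm d\mathbb P_X(z)\ge c\Big(\frac{\sigma^2}{1+\delta}\Big)^Ae^{-\delta^2/2\sigma^2}.$$

The same integral against $\nu$ is at most $e^{-\delta^2/2\sigma^2}$. Hence $h_\tau(x)\le C((1+\delta)/\sigma^2)^A$.

The posterior expectation of $e^{\|x-z\|^2/2\sigma^2}$ equals $1/I(x)$. So Jensen's inequality gives

$$\|m_\tau(x)-x\|^2\le2\sigma^2\log\frac1{I(x)}\le\delta^2+C\sigma^2\big(\tau+\log(1+\delta)\big).$$

Under $p^y_\tau$, write $x=Z+\sigma\xi$ with $Z\sim\nu$ and $\xi$ standard Gaussian. Then $\delta\le\operatorname{dist}(x,\operatorname{supp}\nu)\le\sigma\|\xi\|$ and $m^y_\tau(x)-x=-\sigma\mathbb E[\xi\mid x]$. For $H(x):=\|v_\tau(x)\|+\operatorname{dist}(x,\operatorname{supp}\nu)$, Gaussian moment bounds yield

$$\|h_\tau^{\eta-1}\|_{L^2(p^y_\tau)}\le e^{C\tau},\qquad \|H\|_{L^{2\tau}(p^y_\tau)}\le C\sigma\sqrt\tau.$$

(iii) *Convergence.* By (10) and the Cauchy–Schwarz inequality,

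$$\|H(X_\tau)\mathbf 1_{E_R}\|_{L^4}\le\|H(X_\tau)\mathbf 1_{E_R}\|_{L^\tau}\le(Ke^{C\tau})^{1/\tau}\,\|H\|_{L^{2\tau}(p^y_\tau)}\le C_R\,\sigma\sqrt\tau.$$

Minkowski's inequality for the drift and Doob's inequality for the noise now give

$$\Big\|\mathbf 1_{E_R}\sup_{\tau'\ge\tau}\|X_{\tau'}-X_\tau\|\Big\|_{L^4}\le C_R\,\sigma\sqrt\tau. \tag{11}$$

At an integer time $j$, the probability that $E_R$ holds and this supremum exceeds $je^{-j}/6$ is $O(j^{-2})$. The Borel–Cantelli lemma gives convergence and (2) on $E_R$. The bound on $H$ gives $X_\infty\in\operatorname{supp}\nu$. Let $R\to\infty$.

(iv) *Continuity.* Suppose $\nu_j\to\nu$ weakly. On bounded time intervals, the drifts converge locally uniformly and have a common Lipschitz constant. With the same initial point and noise, the solutions therefore converge at each finite time. Since (11) is uniform in $\nu$, their limits converge in probability. $\square$

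For Remark 1, a class of probability $p_*>0$ has $h_\tau\le1/p_*$. Letting $\tau\to\infty$ in (10) bounds the output law on $E_R$ by $Kp_*^{1-\eta}\nu$.

### B.2 Proof of Lemma 2

We prove (b) first. By compactness, each $z\in\partial\mathcal S$ has a chart

$$\Phi_z(\zeta)=z+\zeta+O(\|\zeta\|^2),$$

defined on a half-ball of fixed radius in $\{\zeta\in T_z\mathcal S:\langle\omega,\zeta\rangle\ge0\}$. In this chart, the measure has density $c_z\langle\omega,\zeta\rangle^{\beta-1}(1+O(\|\zeta\|))$. The error terms are uniform in $z$, and $c_z$ is bounded above and below.

Consider the points $\Phi_z(\sigma\zeta)$ with $\|\zeta\|\le\sigma^{-1/10}$. For $x=z+\sigma u$,

$$\sigma^{-2}\|x-\Phi_z(\sigma\zeta)\|^2=\|u-\zeta\|^2+O(\sigma^{7/10}).$$

On this region, the unnormalized posterior density of $\zeta$ is therefore

$$c_z\,\sigma^{\dim\mathcal S+\beta-1}\,\langle\omega,\zeta\rangle^{\beta-1}e^{-\|u-\zeta\|^2/2}\,\big(1+O(\sigma^{7/10})\big).$$

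Its integral is at least $e^{-C\tau^8}$, since $\|u\|\le\tau^4$.

Every other point of $\mathcal S$ is at distance at least $c\sigma^{9/10}$ from $x$. Such points have total weight at most $\exp(-c\sigma^{-1/5})$. This is negligible relative to $e^{-C\tau^8}$, even after multiplication by any power of $1/\sigma$. The same holds for the tail $\|\zeta\|>\sigma^{-1/10}$ of the model density $\langle\omega,\zeta\rangle^{\beta-1}e^{-\|u-\zeta\|^2/2}$ on the whole half-space.

Consequently, the posterior mean and covariance of $(X-z)/\sigma$ agree with those of the model density up to $O(\sigma^{7/10}\sigma^{-1/5})=O(\sqrt\sigma)$. The model density is a product. Its $\omega$-coordinate has mean $g(\langle\omega,u\rangle)$, and its other coordinates are unit Gaussians centered at the corresponding coordinates of $u$. This proves (b).

For (a), use a full ball and omit the factor $\langle\omega,\zeta\rangle^{\beta-1}$. The model law is then $\mathcal N(\Pi_z^{\mathcal S}u,\Pi_z^{\mathcal S})$. The covariance estimate gives the claim about the Jacobian. $\square$

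## C Omitted Proofs in Section 5

### C.1 Proof of Proposition 5

Let $B_\tau=\sqrt{2\lambda}\int_\tau^\infty e^{-\tau'}\,\mathrm dW_{\tau'}$. By the law of the iterated logarithm, $\|B_\tau\|=o(\sigma\tau)$ almost surely. Fix such a noise path. Then $\tilde x_\tau=X_\tau+B_\tau$ solves the ODE

$$\tilde x'=(1+\lambda)\,v_\tau(\tilde x-B_\tau),$$

whose flow over a finite time is a $C^1$ diffeomorphism.

Call an initial point *good* if its trajectory satisfies (2) with an interior limit $z_*$. We show that the limit map is a $C^1$ submersion near every good point.

(i) *Nearby trajectories converge.* Take $\tau_1$ large, and consider all solutions with $\|\tilde x_{\tau_1}-z_*\|<3\tau_1e^{-\tau_1}$. This open family contains the given trajectory. Let $z$ be the nearest point of $\mathcal M_y$ to $\tilde x_\tau$, and put $\delta=\|\tilde x_\tau-z\|$.

Equation (4) applies while $\tilde x_\tau$ stays in a small fixed neighborhood of $z_*$ and $\delta\le\sigma\tau^3$. Since $A_z\succeq I$ on the normal space of $\mathcal M_y$, it gives

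$$\delta'\le-\delta+C\sigma\tau\quad\text{when }\delta>0,\qquad \|\tilde x'\|\le C\sigma\tau^3.$$

Because $(\sigma\tau^3)'=-\sigma\tau^3+3\sigma\tau^2$, the first bound preserves $\delta\le\sigma\tau^3$. The second keeps the solution in the neighborhood. Each solution in the family thus converges to some $z_\infty\in\mathcal M_y$, with $\|z-z_\infty\|\le C\sigma\tau^3$ uniformly over the family.

(ii) *The limit map has full rank.* By (4), the Jacobian $J_\tau=\partial\tilde x_\tau/\partial\tilde x_{\tau_1}$ solves

$$J'=(-A+E_\tau)J,\qquad A:=(1+\lambda)A_{z_\infty},\qquad \|E_\tau\|\le Ce^{-\tau/2}.$$

Therefore

$$J_\tau=e^{-(\tau-\tau_1)A}+\int_{\tau_1}^\tau e^{-(\tau-\tau')A}E_{\tau'}J_{\tau'}\,\mathrm d\tau'.$$

For $t\ge0$, we have $\|e^{-tA}\|\le1$ and $\|e^{-tA}-\Pi^y_{z_\infty}\|\le e^{-t}$. Grönwall's inequality shows that $J_\tau$ is bounded. The formula then shows that $J_\tau$ converges, uniformly over the family, to a matrix $\Pi^y_{z_\infty}+O(e^{-\tau_1/2})$.

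For large $\tau_1$, this matrix has rank at least $d$. The limit map is thus $C^1$, takes values in the $d$-dimensional manifold $\mathcal M_y$, and is a submersion.

(iii) *Conclusion.* Preimages of null sets under a submersion are null. Countably many of the neighborhoods above cover all good points. So, for almost every noise path, the good points mapped into a given volume-null subset of the interior form a Lebesgue-null set.

The initial point has a density and is independent of the noise, and (2) holds almost surely. Fubini's theorem gives absolute continuity with respect to volume on the interior, where $\mathbb P_y$ has a positive density. $\square$

### C.2 Proof of Proposition 9

By (2), a trajectory that ends on $\partial\mathcal M_y$ has $\|u\|<2\tau$ for all large $\tau$. It suffices to show that, for each large integer $j$, the event

$$\mathcal E_j:=\{\|u\|<2\tau\text{ for all }\tau\ge j\}$$

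has probability zero. Start at time $j$, and stop when $\|u\|\ge2\tau$.

(i) *A scalar process.* From the definition of $F$,

$$\langle e,F\rangle=a+\eta r(a)-(\eta-1)s\,r(b),\qquad \langle n,F\rangle=\eta s\,g(a)-(\eta-1)g(b).$$

Use (7), the estimate $r(a)=a_-+O(1)$, and $(1+\lambda)\eta>1$. The drift of $a$ is then at least $c|a|-C_1(1+b_-)$. When $b\le0$, the drift of $b$ is at least $\lambda b_--C$.

Choose a smooth $\chi$ with $0\le\chi'\le1$, with $\chi=0$ on $[0,\infty)$, and with $\chi'=1$ on $(-\infty,-1]$. Put

$$Z:=a+K\chi(b),\qquad K:=(C_1+1)/\lambda.$$

By Itô's formula, the drift of $Z$ is at least $c|a|+b_--C$. Its quadratic variation has rate $\Sigma=2\lambda\|e+K\chi'(b)n+O(\sqrt\sigma)\|^2$. Since $|Z|\le|a|+Kb_-$ and $\langle e,n\rangle>0$, there are positive constants with

$$\text{drift of }Z\ \ge\ c_2|Z|-C_2,\qquad \lambda\le\Sigma\le C_3.$$

(ii) *A supermartingale.* Choose $Z_0$ with $c_2Z_0\ge2C_2$ and $c_2Z_0^2\ge4C_3$. Choose $L$ with $\lambda L/2\ge C_2+1$. Define

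$$k(\zeta)=\begin{cases}e^{-LZ_0},&\zeta\le-Z_0,\\ e^{L\zeta},&|\zeta|\le Z_0,\\ e^{LZ_0}(Z_0/\zeta)^2,&\zeta\ge Z_0,\end{cases}\qquad U(Z)=\int_Z^\infty k(\zeta)\,\mathrm d\zeta.$$

The function $U$ is $C^1$ and piecewise $C^2$, so Itô's formula applies. The drift of $U(Z)$ is at most

$$-k(Z)\big(c_2|Z|-C_2\big)-\tfrac12\Sigma\,k'(Z).$$

We bound this expression on each of the three regions.

- For $Z<-Z_0$, it is at most $-c_2k(Z)|Z|/2$, while $U(Z)\le C|Z|$.
- For $|Z|<Z_0$, it is at most $-k(Z)$, while $U$ is bounded.
- For $Z>Z_0$, it is at most $-c_2k(Z)Z/4=-c_2U(Z)/4$.

In all cases the drift is at most $-\varepsilon U(Z)$, for some $\varepsilon>0$. The stopped process $e^{\varepsilon\tau}U(Z_\tau)$ is therefore a nonnegative local supermartingale, and its paths are almost surely bounded.

On $\mathcal E_j$ the process is never stopped and $|Z_\tau|\le C\tau$. There $e^{\varepsilon\tau}U(Z_\tau)\ge ce^{\varepsilon\tau}/\tau\to\infty$. Hence $\mathbb P(\mathcal E_j)=0$. $\square$

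## D Proof of Theorem 10

In steps (i)–(iv), constants depend only on $\theta$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,1)$.

Here $\beta=1$. Put $e=(\cos\theta,\sin\theta)$, $s=\sin\theta$ and $t=g(0)/s$. The ray $\mathcal M_y$ passes through $\mathbb E[X]=(0,g(0))$ in direction $e$, so $z_0=(-t\cos\theta,0)$. Move the origin to $z_0$. The data law becomes $\mathcal N(\mu,I_2)$ conditioned on $x_2\ge0$, where $\mu=(t\cos\theta,0)\ge0$.

(i) *Exact dynamics.* Let $\rho=1/\sigma$ and $\gamma=(1+\rho^2)^{-1/2}$. For the state $x=X_\tau$, now set $u=\gamma(\rho^2x+\mu)$. Completing the square in the two posteriors gives

$$m_\tau(x)=\gamma\,(u_1,g(u_2)),\qquad m^y_\tau(x)=\gamma\,g(\langle e,u\rangle)\,e.$$

Hence $x'=\gamma F(u)-x$, where

$$F(u)=\eta G(u)+(u_1,g(u_2)),\qquad G(u)=g(\langle e,u\rangle)\,e-(u_1,g(u_2)).$$

Each $F_i$ is nondecreasing in the other coordinate. Using $\rho'=\rho$ and $\gamma'=-\gamma^3\rho^2$, we obtain

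$$(1+\rho^2)\,u'=u-\sqrt{1+\rho^2}\,\mu+\rho^2F(u)\le u-\mu+\rho^2F(u). \tag{12}$$

(ii) *The sign of the guidance at $\mu$.* The variance of $\mathcal N(a,1)$ conditioned to be positive is strictly increasing in $a$ (Sampford, 1953). So $V(st)<V(t)$. Since $g^{-1}(st)=0$, Equation (3) gives $V(st)=1-s^2t^2$. A second use of (3) gives

$$g^{-1}(t)>(1-s^2)t=\langle e,\mu\rangle.$$

Therefore $G(\mu)=(g(\langle e,\mu\rangle)-t)\,e<0$. By continuity, there are $\delta,\varepsilon>0$ such that, for all large $\eta$,

$$F(\mu+\zeta\mathbf 1)\le-\eta\varepsilon\mathbf 1\qquad\text{for }0\le\zeta\le\delta.$$

(iii) *A barrier.* Let $L=\max\{1,2\delta/\varepsilon\}$ and $\rho_*=\sqrt{L/\eta}$. Define $\zeta(\tau)=\delta\min\{1,\rho/\rho_*\}$.

Suppose that $u<\mu+\zeta\mathbf 1$ initially, and that coordinate $i$ is the first to touch this barrier. At the touching time, (12) and cooperativity give

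$$(1+\rho^2)\,u_i'\le\zeta-\rho^2\eta\varepsilon.$$

If $\rho\le\rho_*$, this gives $u_i'<\zeta$, and $\zeta$ is the left derivative of the barrier. If $\rho>\rho_*$, it gives $u_i'<0$, and the barrier is constant. Both cases contradict a first touching. Hence $u\le\mu+\delta\mathbf 1$ for all time.

(iv) *The initial condition.* In the shifted coordinates, the initial state is $\mu+\sqrt{1+\sigma_0^2}\,\xi$ with $\xi\sim\mathcal N(0,I_2)$. With $\rho_0=1/\sigma_0$,

$$u-\mu=\rho_0\xi+\big(\sqrt{1+\rho_0^2}-1\big)\mu\le\rho_0(\xi+\mu).$$

Since $\sigma_0\ge\sqrt\eta$, we have $\rho_0\le\rho_*$. The trajectory thus starts below the barrier whenever $\max_i\xi_i<\delta\sqrt{\eta/L}-\|\mu\|$. For large $\eta$, this has probability at least $1-e^{-c\eta}$.

(v) *Convergence to the endpoint.* On this event, $g(\langle e,u\rangle)$ and $g(u_2)$ stay bounded. Since $\gamma\le\sigma$ and $\gamma u_1=x_1/(1+\sigma^2)+O(\sigma^2)$, as $\tau\to\infty$ we have

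$$x_1'=-\Big(1+\frac{\eta-1}{1+\sigma^2}\Big)x_1+O(\sigma),\qquad x_2'=-x_2+O(\sigma).$$

Thus $x\to0$, which means that $X_\tau\to z_0$ in the original coordinates. $\square$
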